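# A Simpler Proof of the Capacity Bounds for Two Groups of Receiver Message Side Information in AWGN Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the three-receiver AWGN broadcast channel with private messages, in which the weakest receiver knows the strongest receiver's message and the middle receiver does not. Asadi, Ong and Johnson gave inner and outer bounds for these sixteen configurations, called groups 4 and 7, and obtained the capacity region for four of them. We give a simpler, self-contained proof of all four of their theorems. Each inner bound follows by attaching two labels to the messages and counting the candidates at each receiver, without rate splitting or Fourier–Motzkin elimination. The dirty paper step reduces to rejection sampling. All the outer bounds follow from one lemma, which is proved directly.

## I. Introduction

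We study a transmitter that sends one private message to each of three receivers over an additive white Gaussian noise broadcast channel (AWGN BC). A receiver may already hold messages meant for the others. Our aim is a short and complete proof of the bounds of Asadi, Ong and Johnson [1], and of the capacity result that they imply.

### A. Background

Without side information, the capacity region is achieved by Cover's superposition coding [2], and the converse is due to Bergmans [3]. Side information helps by shortening the list of codewords that a receiver must examine [4], [5]. Wu [6] solved the two-receiver AWGN case. For three receivers, Yoo et al. [7] determined the region to within a constant gap. Asadi et al. [8] then sorted the 64 configurations into eight groups and solved six. The other two, groups 4 and 7, are the subject of [1].

### B. Existing Results and Contributions

The inner bounds in [1] use dirty paper coding [9], simultaneous decoding, and rate splitting followed by Fourier–Motzkin elimination. The rate derivations are omitted there, and the outer bounds invoke earlier capacity theorems. The journal version [10] treats group 4 with a more general three-layer scheme and further splitting; we do not reprove that extension. Sima and Chen [11] give a unified scheme for all configurations, which also needs three layers, splitting and elimination.

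We prove Theorems 1–4 of [1] in full and keep their numbering. The table shows what changes.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Theorem 1 | Costa's theorem; for two members, also splitting, XOR and elimination | Rejection sampling; for those two members, $m_3$ is placed in both labels |
| Theorem 3, receiver 2 knows $M_3$ | Simultaneous decoding | Point-to-point decoding, after adjusting the power split |
| Theorem 3, other members | Two schemes, two split messages, elimination | One scheme, using a residue as a label |
| Theorems 2 and 4 | Two-receiver capacity, capacity of groups 3 and 5, the bound of [7] | Lemma 3 |

We assume no coding theorem, typicality lemma or entropy power inequality. The capacity result needs only Lemmas 1 and 3.

Several ingredients are borrowed.

- Lemma 1 is Shannon's threshold test [12].
- Lemma 2 combines Costa's coefficient [9] with rejection sampling from a shared sequence, as in [13], [14]. Its closest predecessor is Li and Anantharam's proof of the Gelfand–Pinsker theorem [15]. Here Markov's inequality and a union bound replace their Poisson matching lemma.
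- Lemma 3 is Bergmans' argument [3], with Rioul's transport argument [16] in place of the entropy power inequality. A more general outer bound appears in [11].
- The labels for the six ordinary members of group 4, and the XOR label for group 7, come from [1]. Repeating a message in both layers is used for other groups in [10]. A related alternative to rate splitting is discussed in [17].

Our contribution is the set of reductions in the table.

## II. System Model

Receiver $i\in\{1,2,3\}$ observes $Y_i=X+Z_i\in\mathbb R^n$, where $Z_i\sim\mathcal N(0,N_iI)$ is independent of the messages and $0<N_1\le N_2\le N_3$. It requests $M_i$, which is uniform on $\{0,\dots,L_i-1\}$ with $L_i=2^{\lceil nR_i\rceil}$. The messages are independent, and $X$ is a function of them with $E\|X\|^2\le nP$, where $P>0$. A nonnegative rate triple is *achievable* if the error probability can be made to vanish as $n\to\infty$. The *capacity region* is the closure of the set of achievable triples.

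Receiver $i$ knows $M_k$ for $k\in\mathcal O_i$. The *side information graph* has an arc $i\to k$ for each such $k$. The groups are:

- **Group 4:** $\mathcal O_3=\{1\}$, with any $\mathcal O_1\subseteq\{2,3\}$ and $\mathcal O_2\subseteq\{3\}$.
- **Group 7:** $\mathcal O_3=\{1,2\}$, with the same eight choices of $\mathcal O_1$ and $\mathcal O_2$.

In [1], the members are written $\mathcal G_{14}\cup\mathcal G_{2k}$ and $\mathcal G_{17}\cup\mathcal G_{2k}$. Receiver 2 knows $M_3$ for $k=2,5,7,8$, and receiver 1 knows it for $k=4,6,7,8$.

Logarithms have base 2, $C(x)=\frac12\log(1+x)$, and $\varphi_t$ is the density of $\mathcal N(0,tI)$. For a power split $Q\in[0,P]$, written $\alpha P$ or $\gamma P$ in [1], put

$$
A_i=C\Big(\frac{P-Q}{Q+N_i}\Big),\qquad B_i=C\Big(\frac{Q}{N_i}\Big),\qquad C_i=C\Big(\frac{P}{N_i}\Big)=A_i+B_i .
$$

Then $A_i$ strictly decreases with $Q$, $B_i$ strictly increases, and $A_2\le A_1$. Finally, let $\bar R=R_1$ if $3\in\mathcal O_1$, and $\bar R=R_1+R_3$ otherwise.

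## III. Group 4: Inner and Outer Bounds

We begin with a code that serves both groups and use it to prove the inner bound. We then prove the outer bound and identify points where the two meet.

### A. Inner Bound

Fix $0<Q<P$. The transmitter computes two labels $a$ and $b$ from the messages and sends

$$X_{a,b}=S_a+V_{a,b}.$$

The *centers* $S_a$ are i.i.d. $\mathcal N(0,(P-Q)I)$. Of the *satellites* $V_{a,b}$ we require only the following.

> **(I)** Given all the centers, each satellite is $\mathcal N(0,QI)$, and satellites with different second labels are independent.

For example, one may take $V_{a,b}=V_b$ i.i.d., independent of the centers.

Fix a small $\delta>0$. A *test* accepts or rejects a candidate using only the received vector and the codebook. It has *rate* $r$ against a class of wrong candidates if it accepts the true candidate with probability $1-o(1)$, and each candidate in that class with probability at most $2^{-n(r-\delta)}$. Probabilities include the choice of codebook.

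By the union bound, such a test rejects all of $2^{nR+o(n)}$ candidates from the class with probability $1-o(1)$, provided that $R<r$ and $\delta$ is small enough. Every decoding step below has this form.

**Lemma 1.** *Assume (I), and let $X_{a,b}$ be sent. Writing $a'\ne a$ and $b'\ne b$ for wrong labels, each receiver $i$ has*

- *Test A, of rate $A_i$ against the labels $a'$;*
- *Test B, of rate $B_i$ against the pairs $(a,b')$;*
- *Test C, of rate $C_i$ against the pairs $(a',b')$.*

*Proof.* Let $Y=\xi+Z$, with $\xi\sim\mathcal N(0,pI)$ and $Z\sim\mathcal N(0,tI)$ independent. Accept a vector $x$ if

$$\frac{\varphi_t(Y-x)}{\varphi_{p+t}(Y)}\ge 2^{n(C(p/t)-\delta)}.$$

For $x=\xi$, the normalized logarithm of the ratio tends to $C(p/t)$ by the law of large numbers. For a copy of $\xi$ independent of $Y$, the ratio has mean one, because $\varphi_p*\varphi_t=\varphi_{p+t}$. By Markov's inequality, the test has rate $C(p/t)$ against such copies.

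For a candidate $(\hat a,\hat b)$, Tests A, B and C take $(Y,x,p,t)$ to be, respectively,

$$(Y_i,\,S_{\hat a},\,P-Q,\,Q+N_i),\qquad (Y_i-S_{\hat a},\,V_{\hat a,\hat b},\,Q,\,N_i),\qquad (Y_i,\,X_{\hat a,\hat b},\,P,\,N_i).$$

In each case, (I) gives the required distributions and independence. ∎

In group 4, one receiver must find $b$ without finding $a$. Condition (I) leaves us free to couple the satellites that share a label $b$, and this is enough.

**Lemma 2.** *For any one receiver $j$, the satellites can be chosen so that (I) holds and receiver $j$ has a Test D of rate $B_j$ against the labels $b'\ne b$, which does not use $a$.*

*Proof.* Put $\beta=Q/(Q+N_j)$ and draw the centers. The regions

$$\Gamma_a=\{(u,t)\in\mathbb R^n\times\mathbb R:\ 0<t<\varphi_Q(u-\beta S_a)\}$$

have volume one, so their union has a finite volume $\omega$. Independently for each $b$, draw an infinite i.i.d. sequence of uniform points in the union. Let $(U,T)$ be the first point of sequence $b$ that falls in $\Gamma_a$, and set $V_{a,b}=U-\beta S_a$. This point is uniform on $\Gamma_a$, so (I) holds.

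Put $\theta=2^{-n(B_j-\delta)}/n$. Test D accepts a label if one of the first $\lfloor n\omega\rfloor$ points of its sequence falls in

$$\Gamma'=\{(u,t):\ 0<t<\theta\,\varphi_{\beta N_j}(u-\beta Y_j)\},$$

which has volume $\theta$. Given the centers, the sequence of a wrong label is independent of $Y_j$. That label is therefore accepted with probability at most $n\omega\cdot\theta/\omega=2^{-n(B_j-\delta)}$.

Now consider the transmitter's point $(U,T)$. Given the centers, its position in the sequence has mean $\omega$, so it exceeds $n\omega$ with probability at most $1/n$. Also,

$$U-\beta Y_j=(1-\beta)V_{a,b}-\beta Z_j\sim\mathcal N(0,\beta N_jI).$$

By the law of large numbers,

$$\frac1n\log\frac{\varphi_{\beta N_j}(U-\beta Y_j)}{\varphi_Q(V_{a,b})}\ \longrightarrow\ \frac12\log\frac{Q}{\beta N_j}=B_j$$

in probability. Hence $T<\varphi_Q(V_{a,b})<\theta\,\varphi_{\beta N_j}(U-\beta Y_j)$ with probability $1-o(1)$, and then $(U,T)\in\Gamma'$. ∎

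The rate conditions of Theorems 1 and 3 are strict and continuous in $(P,Q)$. In proving them, we may therefore design for slightly less power than is allowed and assume $0<Q<P$. Sending zero in place of any codeword that violates the power constraint then adds $o(1)$ to the error probability. Some fixed codebook does at least as well as the average, so it suffices to analyze the random code.

Call a member of group 4 *exceptional* if receiver 2 knows $M_3$ and receiver 1 does not ($k=2,5$). Call the other six *ordinary*. Put

$$
\ell=(m_1,m_3),\qquad
\ell'=\begin{cases}m_2&\text{for ordinary members,}\\ (m_2,m_3)&\text{for exceptional members.}\end{cases}
$$

The two schemes use these labels in opposite orders.

| Scheme | $(a,b)$ | $j$ in Lemma 2 | $(r_1,r_2,r_3)$ |
|---|---|---|---|
| 1 | $(\ell,\ell')$ | 2 | $(A_1,B_2,A_3)$ |
| 2 | $(\ell',\ell)$ | 3 | $(B_1,A_2,B_3)$ |

**Theorem 1.** *For a member of group 4 and $s\in\{1,2\}$, take $(r_1,r_2,r_3)$ from row $s$. Let $\mathscr R_{\mathrm{in}_s}$ consist of the triples that, for some $Q\in[0,P]$, satisfy $R_2<r_2$, $R_3<r_3$ and*

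$$
\begin{cases}
\bar R<r_1&\text{for an ordinary member,}\\[2pt]
R_1<r_1\ \text{ and }\ \sum_{i\notin\mathcal O_1}R_i<C_1&\text{for an exceptional member.}
\end{cases}
$$

*Every triple in the convex hull of $\mathscr R_{\mathrm{in}_1}\cup\mathscr R_{\mathrm{in}_2}$ is achievable.*

*Proof.* Side information leaves receiver 2 with $L_2$ candidates for $\ell'$, and receiver 3 with $L_3$ candidates for $\ell$. The receiver whose label is $a$ uses Test A, and the other uses Test D. Their tests have rates $r_2$ and $r_3$, so both succeed.

For an exceptional member, receiver 1 first applies Test C to all message triples consistent with its side information. A wrong $m_3$ makes both labels wrong. Since $\sum_{i\notin\mathcal O_1}R_i<C_1$, all triples with a wrong $m_3$ are rejected while the true triple is accepted. Receiver 1 thus learns $m_3$.

For every member, receiver 1 now has at most $L_2$ candidates for $\ell'$, and a list of rate below $r_1$ for $\ell$. In scheme 1, Test A finds $\ell$. In scheme 2, Test A finds $\ell'$, because $R_2<A_2\le A_1$, and Test B then finds $\ell$. Time sharing gives the convex hull. ∎

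### B. Outer Bound

The following lemma gives every converse in this paper.

**Lemma 3.** *Partition the three messages into collections $M',M'',M^0$, some possibly empty, and let $R',R''$ be the total rates of $M',M''$. Let $i\le j$. Suppose that, along a sequence of codes, $M'$ can be recovered from $(Y_i,M'',M^0)$ and $M''$ from $(Y_j,M^0)$, with vanishing error probability. Then, for some $Q\in[0,P]$,*

$$R'\le B_i,\qquad R''\le A_j.$$

*Proof.* Put $W=(M'',M^0)$ and $g(s)=\frac n2\log(2\pi es)$. Since Gaussians maximize entropy for a given power, $g(N_i)=h(Z_i)\le h(Y_i|W)\le g(P+N_i)$. Define $Q\in[0,P]$ by $h(Y_i|W)=g(Q+N_i)$. We claim that

$$h(Y_j|W)\ge g(Q+N_j).\tag{1}$$

Granting (1), Fano's inequality gives

$$
\begin{aligned}
nR'-o(n)&\le I(M';Y_i|W)=g(Q+N_i)-g(N_i)=nB_i,\\
nR''-o(n)&\le I(M'';Y_j|M^0)\le g(P+N_j)-g(Q+N_j)=nA_j .
\end{aligned}
$$

The lemma follows by passing to a subsequence along which $Q$ converges.

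To prove (1) we follow [16], and may assume $N_i<N_j$. Let $G\sim\mathcal N(0,(Q+N_i)I)$, $Z\sim\mathcal N(0,(N_j-N_i)I)$ and $W$ be independent. Given $W$, the density of $Y_i$ is a finite Gaussian mixture, so it is smooth and positive and has finite entropy. Successive conditional quantile transforms therefore give a smooth triangular map $F_W$ such that $F_W(G)$ has the conditional law of $Y_i$. Let $d_1,\dots,d_n>0$ be the diagonal entries of its Jacobian at $G$. By change of variables,

$$E\sum_l\log d_l=h(Y_i|W)-h(G)=0.$$

Put $H=G+Z$, $\lambda=(Q+N_i)/(Q+N_j)$ and $\Delta=G-\lambda H$. The jointly Gaussian vectors $H$ and $\Delta$ are uncorrelated, so $H$ is independent of $(W,\Delta)$. Given $W$, the vector $Y_j$ has the law of

$$F_W(G)+Z=F_W(\lambda H+\Delta)+(1-\lambda)H-\Delta .$$

For fixed $(W,\Delta)$, this is a triangular function of $H$ with positive diagonal derivatives $\lambda d_l+1-\lambda$, so it is injective. Conditioning on $\Delta$, changing variables, and using concavity of the logarithm give

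$$h(Y_j|W)\ \ge\ h(H)+E\sum_l\log(\lambda d_l+1-\lambda)\ \ge\ h(H)+\lambda E\sum_l\log d_l\ =\ g(Q+N_j).\qquad∎$$

The polyhedral bound of [7] is a special case. If a nonempty set $\mathcal V$ induces an acyclic subgraph of the side information graph, then

$$\sum_{k\in\mathcal V}R_k\le C_{\min\mathcal V}.\tag{2}$$

To see this, order $\mathcal V$ so that each receiver knows, within $\mathcal V$, only messages of earlier receivers. An observer who has $Y_{\min\mathcal V}$ and the messages outside $\mathcal V$ can add noise and imitate these receivers in turn. Its error probability is at most the sum of theirs. Now apply Lemma 3 with $M'=(M_k)_{k\in\mathcal V}$, $M''$ empty, and $i=j=\min\mathcal V$.

**Theorem 2.** *Every achievable triple for a member of group 4 lies in $\mathscr R_{\mathrm{out}_1}\cap\mathscr R_{\mathrm{out}_2}$. Here $\mathscr R_{\mathrm{out}_1}$ consists of the triples with*

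$$R_1\le C_1,\qquad R_2\le B_2,\qquad R_3\le A_3$$

*for some $Q\in[0,P]$, and $\mathscr R_{\mathrm{out}_2}$ is the capacity region of the enhanced channel in which $N_3$ is lowered to $N_2$.*

*Proof.* The first inequality is (2) for $\mathcal V=\{1\}$. Receiver 3 does not know $M_2$, so Lemma 3 applies with $(i,j)=(2,3)$ and $(M',M'',M^0)=(M_2,M_3,M_1)$. This gives the other two. Finally, any code for the original channel works on the enhanced channel, because receiver 3 can add the missing noise. ∎

### C. Evaluation of the Bounds

Taking the closure of $\mathscr R_{\mathrm{in}_s}$ amounts to making its inequalities non-strict. Indeed, their right sides are continuous on $[0,P]$ and positive on $(0,P)$. So if a triple satisfies the non-strict inequalities, then $1-\varepsilon$ times that triple satisfies the strict ones at a nearby $Q$.

The explicit form of $\mathscr R_{\mathrm{out}_2}$, which [1] takes from [8], also follows from our lemmas: *it is the closure of $\mathscr R_{\mathrm{in}_2}$ computed with $N_3=N_2$.* Theorem 1 gives achievability.

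For the converse, (2) gives $R_2+R_3\le C_2$. Choose $Q$ with $R_2=A_2$, so that $R_3\le B_2=B_3$. Apply Lemma 3 with $(i,j)=(1,2)$, $M'=M_1$ and $M''=M_2$. The power split it returns is at most $Q$, because $A_2$ is decreasing. Hence $R_1\le B_1$ at our $Q$. There are three cases.

- If $3\in\mathcal O_1$, nothing more is needed.
- If $3\notin\mathcal O_1\cup\mathcal O_2$, receiver 1 can imitate receiver 3 after decoding $M_1$. The same argument with $M'=(M_1,M_3)$ gives $\bar R\le B_1$.
- For an exceptional member, $\{1,2,3\}\setminus\mathcal O_1$ is acyclic, and (2) gives the sum condition.

It follows that the inner and outer bounds meet at two kinds of points. The first are the points in the closure of $\mathscr R_{\mathrm{in}_1}$ with $(R_2,R_3)=(B_2,A_3)$. The second are those in the closure of $\mathscr R_{\mathrm{in}_2}$ with $(\bar R,R_2)=(B_1,A_2)$, where $R_1$ replaces $\bar R$ for exceptional members.

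For example, when $\mathcal O_1=\mathcal O_2=\emptyset$, such points occur for $R_1\le A_1-A_3$ and for $B_1-B_3\le R_1\le B_1$, respectively. The equations $R_1=A_1-A_3$ and $R_1=B_1-B_3$ give the thresholds reported in [1].

## IV. Group 7: Inner and Outer Bounds

This section proves both bounds for group 7 and deduces the capacity region of four members.

### A. Inner Bound

We use plain i.i.d. satellites $V_{a,b}=V_b$. If receiver 2 knows $M_3$, the labels are

$$a=m_2\oplus m_3,\qquad b=(m_1,a),\tag{3}$$

where $\oplus$ is bitwise XOR with zero padding. Otherwise they are

$$a=\big(m_2,\ (L_3m_1+m_3)\bmod K\big),\qquad b=(m_1,m_2,m_3),\tag{4}$$

for an odd integer $K$ chosen below.

**Theorem 3.** *For a member of group 7, a triple is achievable if, for some $Q\in[0,P]$, it satisfies $R_2<A_2$, $R_3<C_3$ and*

$$
\begin{cases}
R_1<B_1\ \text{ and }\ \bar R<C_1&\text{if }3\in\mathcal O_2,\\[2pt]
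R_2+\bar R<A_2+B_1\ \text{ and }\ R_2+R_3<A_2+B_3&\text{if }3\notin\mathcal O_2.
\end{cases}
$$

*Proof.* **Case $3\in\mathcal O_2$.** Lowering $Q$ increases $A_2$. Lower it until $B_1$ is only slightly above $R_1$. Since $A_1=C_1-B_1$ and $\bar R<C_1$, we then also have $\bar R-R_1<A_1$. Use the labels (3).

Receiver 2 has $L_2$ candidates for $a$. Test A finds $a$, and hence $m_2$.

Receiver 1 has at most $L_2$ candidates for $a$ if it knows $M_3$, and at most $\max\{L_2,L_3\}$ otherwise. In both cases the list has rate at most $\max\{R_2,\bar R-R_1\}<A_1$. Test A finds $a$, and Test B then finds $m_1$.

Receiver 3 has $L_3$ candidates, and a wrong $m_3$ changes both labels. Test C finds $m_3$.

**Case $3\notin\mathcal O_2$.** Take $\rho>0$ slightly below $A_2-R_2$, so that

$$R_2+\rho<A_2,\qquad \bar R-\rho<B_1,\qquad R_3-\rho<B_3 .$$

Use the labels (4), with $K$ odd and $\frac1n\log K\to\rho$. There are at most $L_2K$ values of $a$, so receivers 1 and 2 both find $a$ by Test A. This gives them $m_2$.

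Among $L$ consecutive integers, any one is congruent modulo $K$ to fewer than $L/K$ of the others. If receiver 1 does not know $M_3$, apply this to the $L_1L_3$ values of $L_3m_1+m_3$. If it does, apply it to the $L_1$ values of $m_1$, noting that the power of two $L_3$ is invertible modulo $K$. Either way, at most $2^{n(\bar R-\rho)+o(n)}$ wrong candidates share the label $a$, and Test B rejects them.

Receiver 3 keeps a candidate only if it passes both Test B and Test C. Fewer than $L_3/K$ of its wrong candidates share the label $a$, and Test B rejects these. The others number at most $L_3$ and have both labels wrong, so Test C rejects them. ∎

### B. Outer Bound

**Theorem 4.** *Every achievable triple for a member of group 7 satisfies (2) for all nonempty acyclic sets $\mathcal V$. It also satisfies, for some $Q\in[0,P]$,*

$$R_1\le B_1,\qquad R_2\le A_2,\qquad R_3\le C_3 .$$

*Proof.* Inequality (2) was proved for every configuration, and it includes $R_3\le C_3$. Receiver 2 does not know $M_1$, so Lemma 3 applies with $(i,j)=(1,2)$ and $(M',M'',M^0)=(M_1,M_2,M_3)$. ∎

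### C. Evaluation of the Bounds

**Corollary.** *For the four members of group 7 in which receiver 2 knows $M_3$, the capacity region consists of the nonnegative triples with*

$$R_1\le C\Big(\frac{Q}{N_1}\Big),\qquad \bar R\le C\Big(\frac{P}{N_1}\Big),\qquad R_2\le C\Big(\frac{P-Q}{Q+N_2}\Big),\qquad R_3\le C\Big(\frac{P}{N_3}\Big)$$

*for some $Q\in[0,P]$.*

*Proof.* By the scaling argument in Section III-C, this set is the closure of the region in Theorem 3. For the converse, $\{1,3\}\setminus\mathcal O_1$ is acyclic, so (2) gives $\bar R\le C_1$. Theorem 4 gives the other three inequalities. ∎

## V. Conclusion

We derived the inner and outer bounds of [1] for all sixteen members of groups 4 and 7, including the capacity region of four members. The inner bounds came from one two-layer code and a count of candidate labels, and the outer bounds came from one entropy lemma. As in [1], the full capacity regions of the other twelve members are not determined.
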